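# Communication Complexity of EPR Pair Generation with Isotropic States: Below the Entropy of the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob hold arbitrarily many two-qubit isotropic states with correlation $\rho=1-\varepsilon$. They want many nearly perfect EPR pairs and pay only for communication. Hashing sends about $\frac34\varepsilon\log(1/\varepsilon)$ bits per pair, the entropy of the noise. We show that, as $\varepsilon\to0$, the optimal cost is $\Theta(\varepsilon)$, with or without interaction. For one-way protocols at low noise, we determine the trade-off between communication and yield, up to the hashing yield, within an additive $O(\varepsilon)$.

As an application, the classical capacity of a noiseless qubit channel assisted by isotropic states is $2-\Theta(\varepsilon)$. This improves both the standard superdense coding rate and the upper bound $1+\rho^2$ of Dong and Yao. For dephased EPR pairs we find the one-way trade-off exactly, and the capacity equals $1+\rho^2$.

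## 1 Introduction

In *common randomness* (CR) generation, two parties use correlated samples and a short message to agree on a long random string [AC98]. Suppose that the samples are $\rho$-correlated bits, and write $\varepsilon=1-\rho$. The obvious protocol sends a syndrome from which Bob locates the disagreements. It costs $\Theta(\varepsilon\log(1/\varepsilon))$ bits per common bit. When samples are free, the optimal one-way cost is only $1-\rho^2\approx2\varepsilon$ [GR16].

Dong and Yao [DY23] studied the same model with free *isotropic states*
$$\Phi_\rho=\rho\,\Phi+(1-\rho)\frac{\mathbb 1}{4},\qquad |\Phi\rangle=\frac{|00\rangle+|11\rangle}{\sqrt2}.$$
They proved that the one-way classical cost remains $1-\rho^2$. From their lower bound for quantum messages they deduced an upper bound on $C(\Phi_\rho)$, the number of bits that a noiseless qubit can carry with the help of these states. Together with superdense coding [Bow01, Hir01], it gives
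$$2-H(\Phi_\rho)\le C(\Phi_\rho)\le1+\rho^2. \tag{1}$$
The left side is $2-\Theta(\varepsilon\log(1/\varepsilon))$ and the right side is $2-\Theta(\varepsilon)$. The same logarithm has appeared twice, which suggests a question:

> Must the parties pay for the entropy of the noise when they generate EPR pairs instead of common bits?

There is reason to think so. The classical saving comes from quantizing a very long string so coarsely that every sample has a tiny influence on the output. An EPR pair requires agreement in two complementary bases, and quantizing the outcomes in one basis disturbs the other. The standard distillation protocol, hashing [BDSW96], identifies the error completely.

We show that the answer is no. We consider classical messages, either one-way or interactive, and one-way quantum messages. In all these models an EPR pair costs $\Theta(\varepsilon)$ at low noise. In our protocol neither party learns the error.

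### 1.1 Our results

All costs are per output pair, in the limit of many pairs and fidelity tending to one. We begin in Section 3 with protocols that do not communicate. Keeping $k$ of the input states gives fidelity $\left(\frac{1+3\rho}{4}\right)^k$, and local operations can do exponentially better.

**Theorem 1.1 (informal).** For every $\rho\in(1/3,1)$ there is $\lambda>1$ such that, for large $k$, the best fidelity with $k$ EPR pairs attainable without communication lies between $\lambda^k\left(\frac{1+3\rho}{4}\right)^k$ and $2^{-k\log_3(1/\rho)}$.

Section 4 contains the main results.

**Theorem 1.2 (informal).** For $0<\varepsilon<1/6.27$, the one-way classical cost of an EPR pair lies between
$$3.64\,\varepsilon\qquad\text{and}\qquad\frac{6.27\,\varepsilon}{1-6.27\,\varepsilon}.$$
With interaction, the cost is at least $1.82\,\varepsilon$ for every $\rho\in(1/3,1)$. As $\rho\downarrow1/3$, it diverges at least as fast as a constant times $(\rho-1/3)^{-1/2}$.

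The *yield* of a protocol is the number of output pairs per input state. Hashing has yield $1-H(\Phi_\rho)$. The next theorem shows how the logarithm disappears as yield is given up.

**Theorem 1.3 (informal).** If $0<H(\Phi_\rho)\le\delta\le1/3$, then the optimal one-way classical cost at yield $1-\delta$ is
$$\frac34\,\varepsilon\left(\log\frac1\delta+\log\log\frac1\delta\right)\pm O(\varepsilon),$$
with an absolute implied constant.

In Section 5 we improve both sides of (1).

**Theorem 1.4 (informal).** For $0<\rho<1$,
$$2-6.27\,\varepsilon\le C(\Phi_\rho)\le1+\rho^{4/\ln3},$$
where $4/\ln3>3.64$. Moreover, $C(\Phi_\rho)>2-H(\Phi_\rho)$ whenever $H(\Phi_\rho)<1$.

For EPR pairs whose off-diagonal entries have been multiplied by $\rho$, our protocol is exactly optimal.

**Theorem 1.5 (informal).** For dephased EPR pairs with $0<\rho<1$, the one-way cost of an EPR pair is $(1-\rho^2)/\rho^2$ bits or $(1-\rho^2)/(1+\rho^2)$ qubits. The assisted capacity is $1+\rho^2$.

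### 1.2 Related work

Ambainis and Yang [AY04] studied the communication complexity of distillation, mainly for a single output pair. Kundu and Lalonde [KL26] recently proved that, for fixed noise, distilling $k$ pairs from arbitrarily many noisy pairs takes $\Theta(k)$ bits of interactive communication. Our subject is the dependence of the hidden constant on the noise. A reduction from CR cannot give the divergence in Theorem 1.2, because a common bit never costs more than one bit. Theorem 1.1 is a quantum counterpart of a theorem of Bogdanov and Mossel [BM11].

Devetak, Harrow and Winter [DHW08] and Hsieh and Wilde [HW10] described the trade-off between communication and yield by formulas that optimize over unboundedly many copies. Hsieh and Wilde evaluated theirs for erased EPR pairs. Polloreno [Pol26] showed that distillation with limited communication can be superadditive. The rates of our protocol correspond to a point of the Hsieh–Wilde region, obtained by combining a Pauli channel on Alice's side with state redistribution and teleportation. We give a direct stabilizer protocol that borrows no entanglement. To our knowledge, the removal of the logarithm and the matching converses are new.

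A general formula for the assisted capacity is due to Horodecki et al. [HHHLT01]. It also optimizes over unboundedly many copies. Horodecki and Piani [HP12] studied preprocessing for superdense coding when the rate is counted per shared state. Here it is counted per transmitted qubit.

### 1.3 Techniques

Alice deliberately applies a Pauli error to her own qubits. She chooses it to look like independent noise while cancelling most of her syndrome. She sends the rest of the syndrome, and Bob corrects the sum of the two errors. The message length is then the entropy that the true noise *adds* to the artificial noise. At a constant level of artificial noise, this is $O(\varepsilon)$.

This is a stabilizer version of Wyner–Ziv coding [WZ76], analyzed by the binning argument of [YAG14]. Added noise is also used in key distribution [KGR05], where its purpose is to reduce the eavesdropper's information.

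The lower bounds of [DY23] use hypercontractivity. We use instead the fact that $\Phi_{1/3}$ is separable. It forces an operator with large coherent information to have high Pauli weight, which yields a logarithmic Sobolev inequality for coherent information. Near $\rho=1/3$ we continue the fidelity analytically in $\rho$. For the sharp trade-offs, Frenkel's integral formula [Fre23] reduces quantum side information to a scalar random variable.

## 2 Preliminaries

Logarithms are binary unless indicated otherwise. We write $H$ for entropy, $h$ for binary entropy and $D$ for relative entropy. The coherent information is $I(Q\rangle B)=H(B)-H(QB)$. We freely use data processing, the Araki–Lieb inequality and Fannes' continuity bound.

### 2.1 Quantum Mechanics

Let $P_e$, for $e\in\mathbb F_2^{2n}$, be the Hermitian Pauli strings. The weight $|P|$ is the number of non-identity factors of $P$. A distribution $\nu$ on $\mathbb F_2^2$ defines the state
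$$\omega_\nu=\sum_e\nu(e)(\mathbb 1\otimes P_e)\Phi(\mathbb 1\otimes P_e).$$

The isotropic state $\Phi_\rho$ has $\nu=(\frac{1+3\rho}4,\frac\varepsilon4,\frac\varepsilon4,\frac\varepsilon4)$. It results from applying $\Delta_\rho(X)=\rho X+(1-\rho)\mathrm{Tr}[X]\mathbb 1/2$ to Bob's half of $\Phi$. The dephased state $\Psi_\rho$ results from applying $Z$ with probability $(1-\rho)/2$. In both families, composing two channels multiplies their parameters.

Put $G(x)=H(\Phi_{1-x})$ and $\beta(s)=1-H(\Psi_s)$. Then $G$ is increasing and concave on $[0,1]$, and
$$G(x)=h\!\left(\tfrac{3x}4\right)+\tfrac{3x}4\log3,\qquad G'(x)=\tfrac34\log\frac{4-3x}{x},\qquad \beta(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)\ln2}.$$

The state $\Phi_{1/3}$ is separable, so $\Delta_{1/3}$ is entanglement breaking. Every separable positive operator $Y$ on $QB$ satisfies
$$Y\le\mathbb 1_Q\otimes\mathrm{Tr}_QY, \tag{2}$$
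as one checks on product operators. If $Q$ and $B$ have $k$ qubits each, it follows that $\mathrm{Tr}[\Phi^{\otimes k}Y]\le2^{-k}\mathrm{Tr}Y$.

**Definition 2.1.** An $(n,k,t)$-protocol for $\omega$ acts on $\omega^{\otimes n}$ by local operations and at most $t$ bits of communication, and outputs $k$ qubits on each side. Its fidelity $F$ is the overlap of the output with $\Phi^{\otimes k}$.

Let $c_\to(\omega,y)$ be the infimum of $\limsup t/k$ over sequences of protocols in which only Alice speaks, $k\to\infty$, $F\to1$ and $\liminf k/n\ge y$. Put $c_\to(\omega)=c_\to(\omega,0)$. Define $c_\leftrightarrow(\omega)$ likewise for interactive protocols, and $c_{\rm q}(\omega)$ for protocols in which Alice sends $t$ qubits.

Shared randomness does not change these quantities, since it can be fixed to its best value.

A stabilizer code is given by $m$ independent commuting Pauli strings. Let $S:\mathbb F_2^{2n}\to\mathbb F_2^m$ be its syndrome map, which is linear and onto. Let $\Pi_a$ project onto syndrome $a$, and write
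$$|a,e\rangle=2^{m/2}(\Pi_a\otimes P_e)|\Phi\rangle^{\otimes n}.$$
We use four standard facts.

- **(S1)** Suppose that the error on $n$ EPR pairs is $e$ and Alice measures the generators. She obtains a uniform $a$, and the state becomes $|a,e\rangle$. If Bob measures the transposed generators on $|a,e\rangle$, he obtains $a+Se$ and the state is unchanged.
- **(S2)** Up to a phase, $P_f$ on Alice's side maps $|a,e\rangle$ to $|a+Sf,e+f\rangle$. On Bob's side it maps $|a,e\rangle$ to $|a,e+f\rangle$.
- **(S3)** Parties who know $a$ can locally convert $|a,0\rangle$ into $n-m$ EPR pairs.
- **(S4)** For a uniformly random code and $e\ne0$, we have $\Pr[Se=0]=\frac{2^{2n-m}-1}{2^{2n}-1}\le2^{-m}$.

### 2.2 Entropy Inequalities

The following inequality takes the place of hypercontractivity. Put $\kappa=4/\ln3$.

**Theorem 2.2.** Let $\sigma$ be a state on $QB$, where $Q$ has any finite dimension and $B$ consists of $n$ qubits. Let $\sigma_r=(\mathrm{id}\otimes\Delta_r^{\otimes n})(\sigma)$. For $0<r<1$,
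$$-r\frac{d}{dr}H(\sigma_r)\ge\kappa\,I(Q\rangle B)_{\sigma_r}.$$

*Proof.* Restrict $Q$ to the support of its marginal, so that $\tau=\sigma_r$ is positive definite. Let
$$\mathcal L(X)=\frac14\sum_{|P|=1}(X-PXP),$$
where $P$ acts on $B$. This map is self-adjoint for the Hilbert–Schmidt inner product. It multiplies an operator of Pauli weight $j$ on $B$ by $j$. Hence $\mathrm{id}\otimes\Delta_r^{\otimes n}=r^{\mathcal L}$, and the left side of the claim is $\mathrm{Tr}[\mathcal L(\tau)\log\tau]$.

The first step is the usual Stroock–Varopoulos argument (compare [Kin14]). In an eigenbasis of $\tau$, with eigenvalues $\lambda_i$,
$$
\begin{aligned}
\mathrm{Tr}[(\tau-P\tau P)\ln\tau]&=\frac12\sum_{i,j}|P_{ij}|^2(\lambda_i-\lambda_j)(\ln\lambda_i-\ln\lambda_j)\\
&\ge2\sum_{i,j}|P_{ij}|^2\big(\sqrt{\lambda_i}-\sqrt{\lambda_j}\big)^2
=4\,\mathrm{Tr}[(\sqrt\tau-P\sqrt\tau P)\sqrt\tau].
\end{aligned}
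$$
Thus $\mathrm{Tr}[\mathcal L(\tau)\log\tau]\ge4w/\ln2$, where $w=\mathrm{Tr}[\sqrt\tau\,\mathcal L(\sqrt\tau)]$ is the mean Pauli weight of $\sqrt\tau$. It remains to prove
$$w\log3\ge I(Q\rangle B)_\tau. \tag{3}$$

Fix $\xi>0$ and let $X=(\sqrt\tau)^{\otimes m}$, so that $\|X\|_2=1$. The weight distribution of $X$ is that of a sum of $m$ independent copies of a variable with mean $w$. As $m\to\infty$, the squared norm of the part of $X$ with weight at most $m(w+\xi)$ therefore tends to one.

Let $\Pi$ project onto the eigenvalues of $\tau^{\otimes m}$ that are at least $2^{-m(H(QB)+\xi)}$. Let $\Pi'$ project onto the eigenvalues of $\tau_B^{\otimes m}$ that are at most $2^{-m(H(B)-\xi)}$. Set $Y=\Pi'(\Pi X)\Pi'\ge0$. By the law of large numbers,
$$\|X-Y\|_2\le\|(\mathbb 1-\Pi)X\|_2+2\|(\mathbb 1-\Pi')X\|_2\to0.$$
Let $T=\Delta_{1/3}^{\otimes mn}$ act on the copies of $B$. For large $m$ we obtain
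$$\mathrm{Tr}[Y\,T(Y)]\ge\tfrac12\,3^{-m(w+\xi)}.$$

On the other hand, $T(Y)$ is separable. Write $Y_B$ for the partial trace of $Y$ over the copies of $Q$. By (2),
$$\mathrm{Tr}[Y\,T(Y)]\le\mathrm{Tr}[Y_B\,T(Y_B)]\le\mathrm{Tr}\,Y_B^2.$$
The definition of $\Pi$ gives $\Pi X\le2^{m(H(QB)+\xi)/2}\tau^{\otimes m}$. Therefore
$$0\le Y_B\le2^{m(H(QB)+\xi)/2}\,\Pi'\tau_B^{\otimes m}\Pi',\qquad\text{so}\qquad \mathrm{Tr}\,Y_B^2\le2^{-m(I(Q\rangle B)-2\xi)}.$$
Comparing exponents and letting $\xi\to0$ proves (3). ∎

We also use Frenkel's formula [Fre23], in the form given in [HT24, Corollary 2.3]. For states $\sigma$ and $\tau$,
$$D(\sigma\|\tau)\ln2=\int_1^\infty\left(\frac{\mathrm{Tr}(\sigma-\gamma\tau)_+}{\gamma}+\frac{\mathrm{Tr}(\tau-\gamma\sigma)_+}{\gamma^2}\right)d\gamma. \tag{4}$$
The next lemma is a reformulation of (4). Related representations appear in [LHC25].

**Lemma 2.3.** Let $\sigma,\tau$ be states with $\sigma\le b\tau$. There is a random variable $L\in[0,b]$ with mean one such that
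$$\mathrm{Tr}(u\sigma+v\tau)_+=\mathbb E(uL+v)_+\qquad\text{for all real }u,v.$$
Moreover, for $r\in[0,1]$ and $L_r=rL+1-r$,
$$D(r\sigma+(1-r)\tau\,\|\,\tau)=\mathbb E[L_r\log L_r].$$

*Proof.* The function $g(\gamma)=\mathrm{Tr}(\sigma-\gamma\tau)_+$ is convex. It equals $1-\gamma$ for $\gamma\le0$ and vanishes for $\gamma\ge b$. Its second derivative is thus the law of a variable $L\in[0,b]$, with $g(\gamma)=\mathbb E(L-\gamma)_+$ and $\mathbb EL=1$. Scaling and the identity $X_+-(-X)_+=X$ give the first claim. For the second, substitute the first into (4) and use
$$\int_1^\infty\left(\frac{(\ell-\gamma)_+}{\gamma}+\frac{(1-\gamma\ell)_+}{\gamma^2}\right)d\gamma=\ell\ln\ell-\ell+1.\qquad∎$$

## 3 Communication Free EPR Generation

We state the upper bound on fidelity for maps that may decrease the trace, so that it can be reused for interactive protocols. For a map $\mathcal A$ on $n$ qubits, put $\alpha(\mathcal A)=\mathrm{Tr}\,\mathcal A(\mathbb 1/2^n)$. For complex $z$, put $\Phi_z=z\Phi+(1-z)\mathbb 1/4$.

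**Lemma 3.1.** Let $\mathcal A,\mathcal B$ be completely positive, trace non-increasing maps from $n$ qubits to $k$ qubits. Define
$$F_z(\mathcal A,\mathcal B)=\mathrm{Tr}\big[\Phi^{\otimes k}(\mathcal A\otimes\mathcal B)(\Phi_z^{\otimes n})\big].$$
If $1/3\le|z|\le1$, then $|F_z(\mathcal A,\mathcal B)|\le\sqrt{\alpha(\mathcal A)\alpha(\mathcal B)}\;2^{-k\log_3(1/|z|)}$.

*Proof.* The map $\overline{\mathcal B}(X)=\mathcal B(X^T)^T$ is also completely positive and trace non-increasing. From $\Phi_z^{\otimes n}=4^{-n}\sum_Pz^{|P|}P\otimes P^T$ we get
$$F_z(\mathcal A,\mathcal B)=2^{-2n-k}\sum_Pz^{|P|}\,\mathrm{Tr}[\mathcal A(P)\overline{\mathcal B}(P)].$$
By Cauchy–Schwarz,
$$|F_z(\mathcal A,\mathcal B)|^2\le F_{|z|}(\mathcal A,\overline{\mathcal A})\,F_{|z|}(\overline{\mathcal B},\mathcal B).$$

The polynomial $p(r)=F_r(\mathcal A,\overline{\mathcal A})$ has nonnegative coefficients. For $r\in[0,1]$, the operator $(\mathcal A\otimes\overline{\mathcal A})(\Phi_r^{\otimes n})$ is positive and has trace at most $\alpha(\mathcal A)$. At $r=1/3$ it is separable. Hence $p(1)\le\alpha(\mathcal A)$ and $p(1/3)\le2^{-k}\alpha(\mathcal A)$. Hölder's inequality gives $p(3^{-u})\le2^{-ku}\alpha(\mathcal A)$ for $u\in[0,1]$. The same argument applies to $\mathcal B$. ∎

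**Theorem 3.2.** Let $1/3<\rho<1$ and $p_0=(1+3\rho)/4$. Every $(n,k,0)$-protocol for $\Phi_\rho$ has $F\le2^{-k\log_3(1/\rho)}$. There is $\lambda>1$ such that, for every large $k$, some $(n,k,0)$-protocol has $F\ge(\lambda p_0)^k$.

*Proof.* The first claim follows from Lemma 3.1.

For the second, fix a small $q>0$. Let $E$ be the set of errors of weight $w=\lfloor qn\rfloor$. Take a random code with $4|E|\le2^m<8|E|$, and let $k=n-m$. Call $x\in E$ *isolated* if no other element of $E$ has the same syndrome. By (S4), any two given elements are both isolated with probability at least $1/2$.

Each party measures the syndrome. If the outcome is $Sx$ for an isolated $x$, that party applies $P_x$ and decodes as for syndrome zero. Otherwise the party outputs a fixed state.

Suppose that Alice's outcome is $Sx$ and the error is $x+y$, where $x$ and $y$ are isolated. Then Bob sees $Sy$, and the corrections produce $|0,0\rangle$. These events are disjoint for different pairs $(x,y)$. Some code therefore has
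$$F\ge2^{-m-1}\sum_{x,y\in E}\Pr[e=x+y]\ge\frac1{16}\binom{n-w}{w}3^w\left(\frac\varepsilon4\right)^{2w}p_0^{\,n-2w},$$
where we kept only the pairs with disjoint supports.

As $n\to\infty$, with implied constants depending on $\rho$,
$$\frac{\log F}{n}\ge\log p_0+q\log\frac1q-O(q)-o(1),\qquad \frac kn=1-q\log\frac1q\pm O(q)\pm o(1).$$
Thus
$$\frac1n\log\frac{F}{p_0^k}\ge\log(2p_0)\,q\log\frac1q-O(q)-o(1).$$
Since $p_0>1/2$, this is bounded below by a positive constant for small fixed $q$ and large $n$. Finally, $k$ grows by at most one when $n$ does, so every large $k$ occurs. ∎

## 4 EPR Generation with Classical Communication

### 4.1 The upper bound

Write $\mu*\nu$ for convolution on $\mathbb F_2^2$.

**Theorem 4.1.** For any distributions $\mu,\nu$ with $H(\mu*\nu)<1$,
$$c_\to\big(\omega_\nu,\,1-H(\mu*\nu)\big)\le\frac{H(\mu*\nu)-H(\mu)}{1-H(\mu*\nu)}.$$

Hashing is the case in which $\mu$ is a point mass.

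*Proof.* Fix a small $\xi>0$ and put
$$m=\lceil n(H(\mu*\nu)+\xi)\rceil,\qquad m'=\max\{0,\lfloor n(H(\mu)-\xi)\rfloor\}.$$
Take a random code with $m$ generators. Split its syndrome map as $S=(S',S'')$, where $S'$ has $m'$ bits. Let $e\sim\nu^{\otimes n}$ and $\tilde f\sim\mu^{\otimes n}$ be independent. By (S4), both $S$ and $S'$ are universal hash functions. So the following hold on average over the code, and hence simultaneously for some code.

1. The law of $S'\tilde f$ is within $o(1)$ of uniform in total variation. This is the leftover hash lemma applied to the typical strings of $\mu$.
2. The string $e+\tilde f$ can be recovered from $S(e+\tilde f)$ with probability $1-o(1)$. Indeed, there are at most $2^{n(H(\mu*\nu)+\xi/2)}$ typical strings, and each wrong one has the same syndrome with probability at most $2^{-m}$.

Fix such a code. The protocol is as follows.

- Alice measures her syndrome $a=(a',a'')$.
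- She samples $f$ from $\mu^{\otimes n}$ conditioned on $S'f=a'$. If this condition has probability zero, she takes any solution.
- She applies $P_f$ and sends the $m-m'$ bits $u=a''+S''f$.
- Bob measures his syndrome, adds $(0,u)$, runs the decoder of item 2, and applies the resulting Pauli operator.

By (S1), $a'$ is uniform and independent of $e$. Hence $f$ is independent of $e$. By item 1, its law is within $o(1)$ of $\mu^{\otimes n}$.

By (S2), the state after Alice's operation is $|(0,u),e+f\rangle$. Bob's decoder therefore receives $S(e+f)$ and returns $e+f$ with probability $1-o(1)$. In that case the parties hold $|(0,u),0\rangle$, which gives $n-m$ EPR pairs by (S3). Letting $\xi\to0$ slowly proves the theorem. ∎

**Corollary 4.2.** If $0<\varepsilon<1/6.27$, then $c_\to(\Phi_\rho)\le6.27\varepsilon/(1-6.27\varepsilon)$.

*Proof.* Let $\mu$ be depolarizing noise with parameter $s=0.96$. By concavity of $G$,
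$$H(\Phi_{s\rho})-H(\Phi_s)\le0.96\,\varepsilon\,G'(0.04)=0.72\,\varepsilon\log97<4.752\,\varepsilon.$$
Also $1-H(\Phi_s)>0.758$. Hence
$$\frac{1-H(\Phi_{s\rho})}{1-H(\Phi_s)}\ge1-6.27\,\varepsilon, \tag{5}$$
and Theorem 4.1 applies. ∎

**Remark 4.3.** The same bound holds for every two-qubit state whose fidelity with $\Phi$ is $1-3\varepsilon/4$. Twirling makes such a state isotropic, and the randomness of the twirl can then be fixed.

### 4.2 The lower bound

Consider a sequence of one-way protocols with $k\to\infty$ and $F\to1$. Alice's operation produces her output $Q$ and a classical message $U$. Let $\sigma_r$ be the state of $UQB$ when she applies it to $\Phi_r^{\otimes n}$. Her operation commutes with noise on Bob's side, so $\sigma_r$ is obtained from $\sigma_1$ by applying $\Delta_r^{\otimes n}$ to $B$.

Put $k'=I(Q\rangle BU)_{\sigma_\rho}$. Data processing and continuity give $k'\ge k-o(k)$. For every $r$, the system $B$ is maximally mixed and $U$ is classical, so $n\le H(BU)_{\sigma_r}\le n+t$. Since $H(\sigma_r)=H(BU)-I(Q\rangle BU)$ and $I(Q\rangle BU)\le k$, we obtain
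$$H(\sigma_\rho)-H(\sigma_1)\le t+k-k'=t+o(k). \tag{6}$$
The same derivation applies to dephasing noise.

**Theorem 4.4.** For $0<\rho<1$, we have $c_\to(\Phi_\rho)\ge4\log_3(1/\rho)\ge3.64\,\varepsilon$.

*Proof.* Apply Theorem 2.2 for each value of $U$ and average. For $r\ge\rho$, data processing gives $I(Q\rangle BU)_{\sigma_r}\ge k'$. Therefore
$$H(\sigma_\rho)-H(\sigma_1)\ge\kappa k'\int_\rho^1\frac{dr}r=4k'\log_3\frac1\rho.$$
Now use (6). ∎

### 4.3 Communication versus yield

**Theorem 4.5.** For $0<\varepsilon\le x\le1/16$,
$$\frac34\varepsilon\log\frac1x-13\,\varepsilon\;\le\;c_\to\big(\Phi_\rho,1-G(x)\big)\;\le\;\frac34\varepsilon\log\frac1x+7\,\varepsilon.$$

This implies Theorem 1.3, because $G(1/16)>1/3$ and $G(x)=\Theta(x\log(1/x))$ on $(0,1/16]$.

The lower bound rests on a one-qubit estimate with arbitrary quantum side information. Put $\chi(\ell)=\ell\log(4/\ell)$.

**Lemma 4.6.** Let $\sigma$ be a state on $WR$, where $R$ is a qubit with maximally mixed marginal. Let $B$ result from applying $\Delta_\rho$ to $R$, with $0<\rho<1$. For $0<x\le1$,
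$$I(W;R)-I(W;B)\ge\varepsilon\left(\frac34\log\frac1x-1-\frac{4\,(2-I(W;B))}{\chi(x)}\right).$$

*Proof.* The state $\tau=\sigma_W\otimes\mathbb 1/2$ is the average of four Pauli conjugates of $\sigma$, so $\sigma\le4\tau$. Take $L$ from Lemma 2.3, and put $K=L_\rho\in(0,4]$. Then
$$I(W;R)=\mathbb E[L\log L],\qquad I(W;B)=\mathbb E[K\log K]=2-\mathbb E\chi(K).$$
We have $L-K=(\varepsilon/\rho)(K-1)$ and $\mathbb EK=1$. Convexity of $\ell\log\ell$ gives
$$I(W;R)-I(W;B)\ge\frac\varepsilon\rho\,\mathbb E[(K-1)\log K]\ge\varepsilon\,\mathbb E[(K-1)\log K].$$
With $\Lambda=\log(1/x)$, it now suffices to prove
$$(\ell-1)\log\ell+\frac{4\chi(\ell)}{\chi(x)}\ge\Lambda\left(1-\frac\ell4\right)-1\qquad(0<\ell\le4). \tag{7}$$
We use the elementary bound $u(u+2)\le4\cdot2^u$ for $u\ge0$.

Suppose that $\ell\le1$, and put $u=\log(\ell/x)$. The first term of (7) is at least $\log(1/\ell)-1=\Lambda-u-1$. This is enough if $u\le0$. If $u>0$, put $b=\log(4/\ell)\ge2$. The second term is then
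$$4\cdot2^u\frac{b}{b+u}\ge\frac{8\cdot2^u}{2+u}\ge u,$$
which is again enough.

Suppose that $1\le\ell\le4$. The first term is nonnegative, and $\chi(\ell)\ge1-\ell/4$. Also $\Lambda\chi(x)=2^{-\Lambda}\Lambda(\Lambda+2)\le4$. This proves (7). ∎

*Proof of Theorem 4.5.* Put $\eta=\log(4\mathrm e/x)$, where $\mathrm e$ is Euler's number. Since $G'(u)\le\frac34\log(4/u)$, we have
$$G(x)\le\tfrac34x\eta\le\tfrac32\chi(x).$$

For the upper bound, apply Theorem 4.1 with depolarizing $\mu$ of parameter $s=(1-x)/\rho$. The yield is $1-G(x)$. Since $1-s\ge x-\varepsilon$, the communication per input state is at most
$$G(x)-G(x-\varepsilon)\le\frac34\int_{x-\varepsilon}^x\log\frac4u\,du\le\frac34\varepsilon\eta.$$
The last step holds because the integrand is decreasing and has mean $\eta$ on $[0,x]$. For $x\le1/16$ we have $G(x)\le1/2$ and $x\eta^2\le3.5$. So the cost per output pair is at most
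$$\tfrac34\varepsilon\eta\,(1+2G(x))\le\tfrac34\varepsilon\eta+\tfrac98\varepsilon x\eta^2\le\tfrac34\varepsilon\log\tfrac1x+7\varepsilon.$$

For the lower bound, use the notation of Section 4.2 and put $W=UQ$. Write $R_i$ and $B_i$ for Bob's $i$th qubit before and after the noise. These qubits are independent for different $i$, so the chain rule and data processing give
$$I(W;B)=\sum_iI(WB_{<i};B_i),\qquad I(W;R)\ge\sum_iI(WB_{<i};R_i).$$
By (6), $I(W;R)-I(W;B)\le t+o(k)$. Moreover,
$$I(W;B)\ge I(Q;B|U)=H(Q|U)+k'\ge2k'.$$
Summing Lemma 4.6 over $i$, with side information $WB_{<i}$, yields
$$t+o(k)\ge\varepsilon n\left(\frac34\log\frac1x-1-\frac{8(1-k'/n)}{\chi(x)}\right).$$
The yield assumption gives $1-k'/n\le G(x)+o(1)$, so the last fraction is at most $12+o(1)$. Finally, $k'\le n$ implies $k\le n(1+o(1))$. The claim follows. ∎

### 4.4 Interactive protocols

**Theorem 4.7.** Let $1/3<\rho<1$ and $\theta=\frac4\pi\arctan\sqrt{\frac{3\rho-1}{3-\rho}}$. Every $(n,k,t)$-protocol for $\Phi_\rho$, with any number of rounds, satisfies
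$$\log F\le\min\left\{\frac t2-k\log_3\frac1\rho,\;\;\frac{\theta t}2-(1-\theta)k\right\}.$$
Consequently,
$$c_\leftrightarrow(\Phi_\rho)\ge\max\left\{2\log_3\frac1\rho,\;\frac2\theta-2\right\}.$$

Since $\theta=O(\sqrt{\rho-1/3})$, this completes Theorem 1.2.

*Proof.* The protocol has the form $\sum_u\mathcal A_u\otimes\mathcal B_u$, where $u$ ranges over at most $2^t$ transcripts and all the maps are completely positive and trace non-increasing. Running it on the maximally mixed state shows that $\sum_u\alpha(\mathcal A_u)\alpha(\mathcal B_u)=1$.

Consider the polynomial $F(z)=\sum_uF_z(\mathcal A_u,\mathcal B_u)$. Lemma 3.1 and Cauchy–Schwarz give
$$|F(z)|\le2^{t/2-k\log_3(1/|z|)}\qquad(1/3\le|z|\le1).$$
Taking $z=\rho$ proves the first bound. We also obtain $|F(z)|\le2^{t/2}$ on the unit circle.

Next we use the partial transpose, as in [Rai01]. That of $\Phi_z$ has eigenvalues $(1+z)/4$ and $(1-3z)/4$, so it is positive semidefinite for $z\in[-1,1/3]$. Partial transposition replaces each $\mathcal B_u$ by $\overline{\mathcal B_u}$. On this interval, the output operator therefore has trace one and positive partial transpose. The partial transpose of $\Phi^{\otimes k}$ has norm $2^{-k}$, so
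$$|F(z)|\le2^{-k}\qquad(-1\le z\le1/3).$$

Let $\Omega$ be the unit disc with this interval removed. The map $\zeta(z)=\sqrt{(3z-1)/(3-z)}$ sends $\Omega$ conformally onto the right half of the unit disc. The function $\theta(z)=\frac4\pi\mathrm{Re}\arctan\zeta(z)$ is bounded and harmonic on $\Omega$. Except at $z=-1$, its boundary values are $1$ on the circle and $0$ on the slit.

The maximum principle for subharmonic functions that are bounded above allows one exceptional boundary point. It gives
$$\log|F(z)|\le\theta(z)\frac t2-(1-\theta(z))k\qquad(z\in\Omega).$$
Set $z=\rho$. ∎

### 4.5 Dephased EPR pairs

Put $\psi(v)=\beta(\rho\,\beta^{-1}(v))$ for $v\in[0,1]$. This function is increasing, and it is concave by Mrs. Gerber's lemma [WZ73]. The series for $\beta$ shows that $\psi(v)\le\rho^2v$ and that $\psi(v)/v\to\rho^2$ as $v\to0$.

We need a version of Mrs. Gerber's lemma with quantum side information. See [HR18] for related inequalities.

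**Lemma 4.8.** Let $\sigma$ be a state on $WB$, where $B$ has $n$ qubits. Let $\sigma_r$ result from dephasing each of these qubits with parameter $r$. Define $\Gamma(\sigma)=H(\sigma_0)-H(\sigma)=D(\sigma\|\sigma_0)$. Then
$$\Gamma(\sigma_\rho)\le n\,\psi(\Gamma(\sigma)/n).$$

*Proof.* For $n=1$, apply Lemma 2.3 with $\tau=\sigma_0$ and $b=2$. Conjugation by $Z$ fixes $\tau$ and sends $\sigma$ to $2\tau-\sigma$. Thus $L$ and $2-L$ have the same law, and $\Gamma(\sigma_r)=\mathbb E\,\beta(r|L-1|)$. Jensen's inequality gives the claim.

For general $n$, let $\Gamma_i$ be the one-qubit quantity for qubit $i$, with all other systems as side information. Let $\sigma^{(i)}$ be $\sigma$ with its first $i-1$ qubits completely dephased. Telescoping gives
$$\Gamma(\sigma_r)=\sum_i\Gamma_i\big((\sigma^{(i)})_r\big).$$
By data processing, noise on the other qubits does not increase $\Gamma_i$. Hence $\Gamma(\sigma_\rho)\le\sum_i\psi(\Gamma_i(\sigma^{(i)}))$, and concavity finishes the proof. ∎

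**Theorem 4.9.** For $0<\rho<1$ and $0<s\le1$,
$$c_\to\big(\Psi_\rho,\beta(\rho s)\big)=\frac{\beta(s)}{\beta(\rho s)}-1,\qquad c_\to(\Psi_\rho)=\frac{1-\rho^2}{\rho^2}.$$

*Proof.* Theorem 4.1, with dephasing $\mu$ of parameter $s$, gives the first upper bound. Letting $s\to0$ gives the second.

For the converses, use the notation of Section 4.2 with dephasing noise, and take $W=UQ$. In $\sigma_0$ the system $BU$ is classical, so
$$H(\sigma_0)\ge H(BU)_{\sigma_0}\ge H(BU)_{\sigma_\rho}.$$
Thus $v=\Gamma(\sigma_\rho)/n$ is at least $k'/n$. By (6) and Lemma 4.8,
$$t+o(k)\ge\Gamma(\sigma_1)-\Gamma(\sigma_\rho)\ge n\big(\psi^{-1}(v)-v\big)\ge k'\left(\frac{\psi^{-1}(v)}v-1\right).$$
The ratio $\psi^{-1}(v)/v$ is continuous, nondecreasing and at least $\rho^{-2}$. At yield $\beta(\rho s)$ we have $v\ge\beta(\rho s)-o(1)$. Both lower bounds follow. ∎

## 5 Isotropic States and Quantum Communication

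Let $C(\omega)$ be the classical capacity of a noiseless qubit channel assisted by unlimited copies of $\omega$. By [HHHLT01, Eqs. (7) and (10)],
$$C(\omega)=1+\sup\frac{I(M\rangle B)}{\log\dim M}. \tag{8}$$
The supremum is over all $n$ and all channels from Alice's half of $\omega^{\otimes n}$ to a system $M$ of dimension at least two.

### 5.1 The assisted capacity

**Theorem 5.1.** Let $0<\rho<1$. Then
$$2-6.27\,\varepsilon\le C(\Phi_\rho)\le1+\rho^\kappa,\qquad C(\Psi_\rho)=1+\rho^2.$$
If $H(\Phi_\rho)<1$, then also $C(\Phi_\rho)>2-H(\Phi_\rho)$.

*Proof.* We first show that, whenever $H(\mu*\nu)<1$,
$$C(\omega_\nu)\ge1+\frac{1-H(\mu*\nu)}{1-H(\mu)}. \tag{9}$$
Alice acts as in Theorem 4.1, but measures only the first $m'$ generators. Her artificial error cancels this syndrome completely, so the state becomes $|0,e+f\rangle$ without any communication. Her part lies in a fixed space $M$ of dimension $2^{n-m'}$.

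We have $H(B)=n$. By continuity of entropy,
$$H(MB)\le H(e+f)\le nH(\mu*\nu)+o(n).$$
Substituting into (8), and letting $n\to\infty$ and then $\xi\to0$, proves (9).

Equations (5) and (9), together with $C\ge1$, give $C(\Phi_\rho)\ge2-6.27\varepsilon$. For the strict inequality, take depolarizing $\mu$ with parameter $1-x$. As $x\to0$, the fraction in (9) is
$$\frac{1-H(\Phi_\rho)-O(x)}{1-G(x)}.$$
This exceeds $1-H(\Phi_\rho)$ for small $x>0$, because $G(x)/x\to\infty$. For $\Psi_\rho$, dephasing $\mu$ gives the fraction $\beta(\rho s)/\beta(s)$, which tends to $\rho^2$ as $s\to0$.

For the upper bounds, fix a channel in (8). Let $\sigma_r$ be the resulting state of $MB$ when the noise parameter is $r$. Put $j(r)=I(M\rangle B)_{\sigma_r}=n-H(\sigma_r)$, and note that $j(1)\le\log\dim M$.

For depolarizing noise, Theorem 2.2 says that $rj'(r)\ge\kappa j(r)$. So $r^{-\kappa}j(r)$ is nondecreasing, and $j(\rho)\le\rho^\kappa j(1)$.

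For dephasing noise, Lemma 4.8 and $\psi(v)\le\rho^2v$ give
$$H(\sigma_\rho)\ge(1-\rho^2)H(\sigma_0)+\rho^2H(\sigma_1).$$
Since $B$ is classical in $\sigma_0$, we have $H(\sigma_0)\ge n$. Hence $j(\rho)\le\rho^2j(1)$. ∎

### 5.2 EPR pairs and common randomness

**Corollary 5.2.** For every two-qubit state $\omega$, we have $c_{\rm q}(\omega)=2/C(\omega)-1$. In particular, $c_{\rm q}(\Psi_\rho)=\frac{1-\rho^2}{1+\rho^2}$ for $0<\rho<1$. For $0<\varepsilon<1/6.27$,
$$\frac{1-\rho^\kappa}{1+\rho^\kappa}\le c_{\rm q}(\Phi_\rho)\le\frac{6.27\,\varepsilon}{2-6.27\,\varepsilon}.$$

*Proof.* Given many copies of a state on $MB$, the mother protocol [ADHW09] produces $\frac12(H(M)+I(M\rangle B))$ EPR pairs per copy. It sends $\frac12(H(M)-I(M\rangle B))$ qubits per copy. If $C>1$, apply it to the states in (8) to get $c_{\rm q}\le(2-C)/C$. If $C=1$, Alice sends halves of fresh EPR pairs.

Conversely, suppose that Alice keeps the $k$-qubit output $Q$ and sends a $t$-qubit system $M$. Then
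$$I(QM\rangle B)=I(Q\rangle MB)-H(M|B)\ge k-t-o(k).$$
By (8), the left side is at most $(C-1)(k+t)$. Rearranging gives $c_{\rm q}\ge(2-C)/C$. ∎

Theorem 5.1 also improves the upper bound of [DY23] for CR generation with quantum messages. As in that paper, the parties can measure their states to obtain $\rho$-correlated bits, and send the classical protocol's $(1-\rho^2)k+o(k)$ bits through the assisted channel. For small $\varepsilon$, this now takes at most
$$\frac{1-\rho^2}{2-6.27\,\varepsilon}\,k+o(k)$$
qubits. The ratio to their lower bound $\frac{1-\rho^2}{1+\rho^2}k$ drops from $1+\Theta(\varepsilon\log(1/\varepsilon))$ to $1+O(\varepsilon)$.

## 6 Discussion

We have determined the order of the cost for low-noise isotropic states, but not the leading constant when the supply is unlimited. For one-way classical protocols it lies between $3.64$ and $6.27$. In particular, it is strictly larger than the constant $2$ for CR.

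It is natural to ask whether Theorem 4.1 is exactly optimal for weak depolarizing noise, as it is for dephasing. An exact formula at every yield would determine the quantum capacity of the depolarizing channel. See [KF26] for recent work on that problem.

Our lower bound for interactive protocols is half of the one-way bound at low noise. We do not know the true advantage of interaction for EPR generation, or the true rate of divergence at $\rho=1/3$. Finally, our protocols use random codes, and we have not addressed their computational efficiency.
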